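# ASYMPTOTICALLY EXACT BAYESIAN BOOTSTRAP BANDS FOR BERNSTEIN DENSITIES

Claude

*Autonomous unpublished manuscript*

Smoothing the Bayesian bootstrap by a Bernstein polynomial of order $k$ gives a distribution on densities that is easy to simulate. Ghosal (2001) asked whether its credible bands are confidence bands. We study the band formed by pointwise quantiles, with an explicit lower bound on its half-widths and a prescribed simultaneous credibility. If $k$ is at least a positive power of the sample size $n$ and $\sqrt k\log n/n\to0$, this band covers the Bernstein polynomial of the true density on all of $[0,1]$ with probability tending to the nominal level. The true density need only be positive almost everywhere on its support, so it may be discontinuous or unbounded and may have zeros and gaps. The upper restriction on $k$ is the weakest under which an honest band of shrinking width exists. In contrast, at the uniform density, normal limits and Efron's percentile limits with comparable tail probabilities have coverage tending to zero when $\log n\ll n/\sqrt k\ll(\log n)^3/(\log\log n)^2$. The proof rests on a single function that is a likelihood ratio both for the Poissonized data and for the bootstrap weights.

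## 1. Introduction

Questions about the shape of a density call for a statement of accuracy that holds at all points at once. A Bayesian method supplies such a statement by simulation, but the resulting credible band need not be a confidence band. This article is concerned with the frequentist coverage of one of the simplest constructions of this kind.

Let $X_1,X_2,\ldots$ be independent observations from a distribution $F_0$ on $(0,1]$ with density $f_0$. We write $Fg$ for $\int g\,dF$. For an integer $k$, put $J(v)=\lceil kv\rceil-1$ and

$$
K_x(v)=k\binom{k-1}{J(v)}x^{J(v)}(1-x)^{k-1-J(v)},\qquad b(x;k,F)=FK_x. \tag{1.1}
$$

Then $b(\cdot;k,F)$ is the Bernstein density of order $k$ associated with $F$. Taking $F$ to be the empirical distribution gives the estimator of Vitale (1975). Its bandwidth in the interior is of order $k^{-1/2}$, so the local sample size is of order

$$\lambda=n/\sqrt k .$$

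Petrone (1999) used (1.1) to construct a prior, and Ghosal (2001) obtained convergence rates for the posterior. These rates were slower than that of Vitale's estimator, and Ghosal proposed a substitute based on the Bayesian bootstrap (BB) of Rubin (1981). Fix a finite measure $\alpha$, possibly null, let $\nu=\alpha+\sum_{i\le n}\delta_{X_i}$, and let $n'$ be the total mass of $\nu$. The BB distribution $\Pi$ is the law of $f=b(\cdot;k,D)$, where $D$ is a Dirichlet process with base measure $\nu$. Its mean is $\hat f(x)=\nu K_x/n'$. For $k$ of order $n^{2/5}$, Ghosal conjectured that BB intervals have the correct limiting coverage for $b(x;k,F_0)$, and he raised the same question for bands.

The usual route to such a result is Gaussian approximation. It was taken by Bickel and Rosenblatt (1973) for kernel estimators, by Stadtmüller (1983) for smoothed histograms, and by Lo (1987) for the BB with a symmetric kernel. Chernozhukov, Chetverikov and Kato (2014) gave a general theory for the multiplier bootstrap. For recent forms of the approximation, see Ray and van der Vaart (2021), Cattaneo and Yu (2024), Aronow and Lopatto (2026) and Chernozhukov, Chetverikov, Kato and Koike (2026).

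This route has two limitations. First, a band whose width follows the local variability needs many observations in every window, so the density is usually assumed to be bounded away from zero. Second, the error of a Hungarian coupling is of order $\log n/\sqrt\lambda$ in standard units, while the maximal deviation fluctuates on the scale $1/\sqrt{\log n}$. One therefore needs $\lambda\gg(\log n)^3$, although uniform consistency in the interior requires only $\lambda\gg\log n$.

In this article, we show that a BB band built from quantiles is free of both limitations. Let $q_x(u)$ be the $u$-quantile of $f(x)$ under $\Pi$, let $M_x=\max_vK_x(v)$, and put $m_x=3M_x\log k/n'$. For $0<u\le1/2$, define

$$
\mathscr C_u(x)=\big[\min\{q_x(u),\hat f(x)-m_x\},\ \max\{q_x(1-u),\hat f(x)+m_x\}\big], \tag{1.2}
$$

and let $\mathscr C_0(x)=\mathbb R$. We write $\psi\in\mathscr C_u$ if $\psi(x)\in\mathscr C_u(x)$ for every $x\in[0,1]$. For $0<\gamma<1$, the *BB band* of level $1-\gamma$ is $\mathscr C_{\hat u}$, where

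$$
\hat u=\sup\{u\in[0,1/2]:\Pi(f\in\mathscr C_u)\ge1-\gamma\}. \tag{1.3}
$$

Apart from $m_x$, this is the simultaneous credible band of Besag, Green, Higdon and Mengersen (1995). The quantity $m_x$ is the largest contribution that $3\log k$ observations can make to $\hat f(x)$. In the interior it is of order $\log n/\lambda$, compared with the usual half-width $(\log n/\lambda)^{1/2}$. Some such safeguard is needed: if $\alpha=0$ and the first cell is empty, then $\Pi$ is certain that $f(0)=0$.

Our main result is that the BB band has limiting coverage $1-\gamma$ for $b(\cdot;k,F_0)$ when $k$ is at least a power of $n$, $\lambda/\log n\to\infty$, and $f_0$ is positive almost everywhere on its support. In particular, this answers Ghosal's question for the band (1.2). For a smooth positive density and an undersmoothing order, the same holds with $f_0$ itself as the target. We treat one dimension and deterministic orders only, and we do not give a rate for the coverage error.

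The proof compares the sampling law and the BB law through a likelihood ratio of empirical likelihood type. Hall and Owen (1993) used empirical likelihood to construct density bands. Its connection with the tail of a single Dirichlet mean appears in Gaffke (2005). Gaffke's conjecture on the finite-sample validity of the resulting test is the subject of Vlassis and Thomas (2026), and is not used here. We find the law of a maximum from the size of its excursion set, in the tradition of Aldous (1989) and Berman (1992), together with a change of measure, as in Siegmund and Yakir (2000). The constant that results is the one in the tube formula of Hotelling (1939). Irregular parts of the density are handled by a maximal inequality that holds for every distribution and loses no logarithmic factor in its leading term.

Section 2 contains the coverage theorems. Section 3 shows that the upper restriction on $k$ is sharp, and Section 4 treats normal and bootstrap percentile limits. Five lemmas are proved in the Appendix. The symbol $\lesssim$ denotes an inequality up to a constant factor, valid for large $n$, and $c,C$ denote positive constants that may change from line to line.

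## 2. Coverage of the Bayesian bootstrap band

Unless otherwise stated, $k=k_n$ satisfies

$$
k\ge n^{\varepsilon_0}\ \text{ for some }\varepsilon_0>0,\qquad \lambda/\log n\to\infty . \tag{2.1}
$$

Put $L=\log n$ and $w=k^{-1/2}$. Then $k\le n^2$ eventually, and $\log k\asymp L$. For $H\subset[0,1]$, let $|H|$ be its Lebesgue measure and let $H^\rho=(H+[-\rho,\rho])\cap[0,1]$. Write

$$\mu=nF_0,\qquad g_x=K_x/M_x,\qquad W_x=\{x\}^{Lw}.$$

Since $M_x\ge1$, Hoeffding's inequality gives

$$
g_x\le ke^{-L^2}\quad\text{outside }W_x. \tag{2.2}
$$

A class $\mathscr F$ of densities will be called *admissible* if it is uniformly integrable, its members vanish outside a common closed set $S$, and

$$
\lim_{\delta\to0}\ \sup_{f_0\in\mathscr F}|\{v\in S:f_0(v)<\delta\}|=0 .
$$

A single density that is positive almost everywhere on its support forms an admissible class. So do all the measurable densities lying between two given positive constants.

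**Theorem 2.1.** *Let (2.1) hold and let $\mathscr F$ be admissible. Then*

$$
\sup_{f_0\in\mathscr F}\big|P_{f_0}\big(b(\cdot;k,F_0)\in\mathscr C_{\hat u}\big)-(1-\gamma)\big|\to0 .
$$

We first introduce the objects used in the proof. For finite measures $A,B$ and a function $h$ with $\|h\|_\infty<1$, put

$$
\ell(h)=A\log(1+h)-Bh,\qquad R(x)=\sup_{|a|\le1/2}\ell(ag_x),\qquad R(H)=\sup_{x\in H}R(x). \tag{2.3}
$$

We use (2.3) in two experiments, each with its own target curve $\psi$.

*Experiment I.* Here $A=N=\sum_{i\le n^*}\delta_{X_i}$, where $n^*$ is an independent Poisson variable with mean $n$. Also $B=\mu$ and $\psi=b(\cdot;k,F_0)$.

*Experiment II.* Here the sample is held fixed and $A=\nu$. Also $B=\Gamma$ is a gamma process with shape measure $\nu$ and total mass $|\Gamma|$, $D=\Gamma/|\Gamma|$, and $\psi=b(\cdot;k,D)$.

The Laplace functionals of the Poisson and gamma processes show that $e^{\ell(h)}$ has mean one in both experiments. Under the measure with this density, $N$ has intensity $(1+h)\mu$ in Experiment I, and $(1+h)\Gamma$ is a gamma process with shape $\nu$ in Experiment II. We write $P$ for the probability in either experiment. In Experiment II, asymptotic statements hold uniformly over a set of samples of probability tending to one, specified after Lemma A.2.

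For $\delta>0$, let $S_\delta$ be the set of $x\in[\delta,1-\delta]$ such that

$$
|\{v\in\{x\}^w:f_0(v)\ge\delta\}|\ge w,\qquad F_0(\{x\}^\rho)\le\rho/\delta\ \text{ for all }\rho\ge w. \tag{2.4}
$$

This set depends on $n$, increases as $\delta$ decreases, and lies in $S^w$. Let $\operatorname{sd}_x(J)$ be the standard deviation of $J$ under the probability measure proportional to $g_x^2\,d\mu$. For $H\subset S_\delta^{3w}$, put

$$
\Lambda(H)=\frac1\pi\int_H\operatorname{sd}_x(J)\,\frac{dx}{x(1-x)} . \tag{2.5}
$$

Finally, for a fixed real number $y$, put

$$
t=\tfrac12\log k+y,\qquad u_n(y)=e^{-t}/\sqrt{4\pi t}. \tag{2.6}
$$

**Proof of Theorem 2.1.** Let $f_0\in\mathscr F$ depend on $n$ in an arbitrary way. We show that every subsequence has a further subsequence along which, for some $\Lambda_0\in(0,\infty)$ and every $y$,

$$
P(\psi\in\mathscr C_{u_n(y)})\to\exp(-\Lambda_0e^{-y})\quad\text{in both experiments.} \tag{2.7}
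$$

This suffices. Indeed, let $y_0$ make the limit equal to $1-\gamma$. The bands are nested, so (2.7) for Experiment II gives $u_n(y_0+\varepsilon)\le\hat u\le u_n(y_0-\varepsilon)$ with probability tending to one. We then apply (2.7) for Experiment I at $y_0\pm\varepsilon$ and let $\varepsilon\to0$.

By Markov's inequality and Fubini's theorem, the first condition in (2.4) fails on a subset of $S$ of measure at most $2|\{v\in S^w:f_0(v)<\delta\}|+2w$. By the Hardy–Littlewood maximal inequality, the second fails on a set of measure $O(\delta)$. As $S$ is closed, $|S^\rho\setminus S|\to0$ when $\rho\to0$. Hence

$$d_\delta:=\limsup_n|S\setminus S_\delta|\to0\quad\text{as }\delta\to0 .$$

Let $\delta$ run through a sequence decreasing to zero, and pass to a subsequence of $n$ along which $\Lambda(S_\delta)/\sqrt k$ converges for each such $\delta$. By Lemma A.4(i), the limits increase to some $\Lambda_0\in(0,\infty)$.

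For $i\geq 0$, let $T_i=[iL^2w,(i+1)L^2w-3Lw]\cap[0,1]$, and put

$$
H_i=T_i\cap S_\delta^w,\qquad H_i^+=H_i^w,\qquad H_i^-=\{x\in S_\delta:\{x\}^w\subset T_i\}.
$$

There are $O(\sqrt k/L^2)$ nonempty blocks. The set $U=S^{(L+3)w}\setminus\bigcup_iH_i^-$ satisfies $\limsup_n|U|\le d_\delta$. Each of $\bigcup_iH_i^-$ and $\bigcup_iH_i^+$ differs from $S_\delta$ by a subset of $U$. Lemma A.4(i) therefore gives

$$
\sum_i\Lambda(H_i^\pm)=\Lambda(S_\delta)+O(\sqrt k\,d_\delta^{1/4})+o(\sqrt k),
$$

with a constant free of $\delta$. Sum the bounds of Lemma A.4(ii) over $i$, and let $n\to\infty$, $\delta\to0$ and $\zeta\to0$ in this order. We obtain

$$
\lim_{\delta\to0}\limsup_n\Big|\sum_iP(R(H_i)\ge t)-\Lambda_0e^{-y}\Big|=0 . \tag{2.8}
$$

For fixed $\delta$, the largest summand tends to zero.

If $g_x$ is replaced by $g_x1_{W_x}$, the variables $R(H_i)$ become independent, because both processes have independent increments. By (2.2), this replacement changes them by $o(1)$ on the event $\Omega$ of Lemma A.2, whose complement has probability at most $n^{-5}$. Since (2.8) holds for every $y$, it follows that

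$$
\lim_{\delta\to0}\limsup_n\Big|P\big(\max_iR(H_i)<t\big)-\exp(-\Lambda_0e^{-y})\Big|=0 . \tag{2.9}
$$

By Lemma A.5(ii), the same limit holds for the probability that $\psi(x)\in\mathscr C_{u_n(y)}(x)$ throughout $\bigcup_iH_i$.

It remains to show that violations of the band elsewhere are negligible. We use Lemma A.5(i) on three sets.

First, let $H=\{x:F_0(W_x)>L^{-2}\}$. Markov's inequality gives $|H^w|\lesssim L^3w$. By uniform integrability, $\sup_xF_0(W_x)\to0$, so a violation in $H$ implies $R(H)\ge t-o(L)$. By Lemma A.3, this has probability at most $k^{-1/8+o(1)}$. Outside this set, a violation at $x$ implies $R(x)\ge t-C$.

Second, let $H=S^{Lw}\setminus\bigcup_iH_i$. Then $H^w\subset U$, and Lemma A.3 gives

$$\limsup_nP(R(H)\ge t-C)\lesssim d_\delta^{1/4},$$

with a constant free of $\delta$.

Third, if $x\notin S^{Lw}$, then (2.2) gives $R(x)\le(A+B)(S^c)+o(1)$ on $\Omega$. The variable $(A+B)(S^c)$ is zero in Experiment I. It is bounded in probability in Experiment II, since $\nu(S^c)=\alpha(S^c)$.

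Letting $\delta\to0$ proves (2.7). $\square$

For a fixed density, the limit in (2.7) depends only on the support. This gives a form of the Bickel–Rosenblatt theorem, and of its BB counterpart, that requires no smoothness.

**Theorem 2.2.** *Let (2.1) hold, and let $f_0$ be fixed and positive almost everywhere on its support $S$. If $u_n\sqrt{k\log k}\to c\in(0,\infty)$, then both $P_{f_0}(b(\cdot;k,F_0)\in\mathscr C_{u_n})$ and $\Pi(f\in\mathscr C_{u_n})$ converge, the latter in probability, to*

$$
\exp\Big(-\frac c{\sqrt\pi}\int_S\frac{dx}{\sqrt{x(1-x)}}\Big).
$$

*In particular, if $S=[0,1]$, then $\hat u\sqrt{\pi k\log k}\to-\log(1-\gamma)$ in probability.*

**Proof.** Let $x\in(0,1)$ be a Lebesgue point with $f_0(x)>0$, and put $V=w(J-(k-1)x)$. The local limit theorem for the binomial distribution and the bound $g_x\le Ce^{-cV^2}$ give

$$
\lambda^{-1}\mu(V^jg_x^2)\to f_0(x)\int v^je^{-v^2/\{x(1-x)\}}\,dv,\qquad j=0,1,2 .
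$$

Thus $w\operatorname{sd}_x(J)\to\{x(1-x)/2\}^{1/2}$. The left side is bounded on $S_\delta$ by (A.9). Bounded convergence in (2.5), followed by $\delta\to0$, shows that

$$\Lambda_0=\frac1{\pi\sqrt2}\int_S\frac{dx}{\sqrt{x(1-x)}}$$

along every subsequence. Now use (2.7), the nesting of the bands, and the relation $u_n(y)\sqrt{k\log k}\to e^{-y}/\sqrt{2\pi}$. $\square$

When the density is smooth, mild undersmoothing removes the effect of the bias.

**Theorem 2.3.** *Let $f_0$ be bounded away from zero and have a bounded second derivative. If (2.1) holds and $k/(n\log n)^{2/5}\to\infty$, then $P_{f_0}(f_0\in\mathscr C_{\hat u})\to1-\gamma$.*

**Proof.** Take $\psi=f_0$ in Experiment I. The target enters the proof of Theorem 2.1 only through the estimate (A.14), which is needed for $a^2\mu g_x^2\lesssim L$.

By Chebyshev's inequality, the probability density $K_x$ puts mass at least $1/2$ on $\{x\}^w$. The Cauchy–Schwarz inequality then gives $\mu K_x^2\gtrsim n\sqrt k$, so that $|a|/M_x\lesssim\{L/(n\sqrt k)\}^{1/2}$. Also $\|f_0-b(\cdot;k,F_0)\|_\infty=O(1/k)$; see (2.1) of Ghosal (2001). The additional error in (A.14) is therefore $O(\sqrt{nL}\,k^{-5/4})=o(1)$. $\square$

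**Remark 2.1.** Theorem 2.1 also holds for the normal kernel $K_x(v)=w^{-1}\varphi((v-x)/w)$, with $k=w^{-2}$ and target $F_0K_x$. Take $J(v)=kv$ and $\xi=x$, replace $dx/\{x(1-x)\}$ by $dx$ in (2.5), and take $G_\xi=\exp(\xi J-J^2/(2k))$ and $r_0=w$ in Lemma A.3. The measure $\kappa''$ there has total mass at most $k$, and $\xi$ is needed only in $[-w,1+w]$, so the treatment of large $|\xi|$ is dropped. In Lemma A.4, take $V=(v-x)/w$. Nothing else changes.

**Remark 2.2.** The pointwise conjecture, (4.6) in Ghosal (2001), is much easier. We have $f(x)-\hat f(x)=\Gamma(K_x-\hat f(x))/|\Gamma|$. Suppose that $f_0$ is continuous and positive at $x\in(0,1)$. By Lemma A.2 and the Borel–Cantelli lemma, almost surely the numerator has conditional variance asymptotic to $n\sqrt kf_0(x)/\{2\sqrt{\pi x(1-x)}\}$ and standardized fourth cumulant $O(1/\lambda)$. Its asymptotic normality follows from (A.1).

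## 3. Sharpness of the condition on the order

Let $\mathscr F_1$ be the class of densities with values in $[1/2,3/2]$. Under (2.1), the BB band has limiting coverage $1-\gamma$ uniformly over $\mathscr F_1$. Its largest width on $[1/4,3/4]$ is $O_P((L/\lambda)^{1/2})$, which tends to zero. To see this, apply (A.4) to $\Gamma g_x$ and $|\Gamma|$, and note that $\nu g_x\lesssim\lambda$, $M_x/n'\asymp1/\lambda$ and $\hat u\ge n^{-2}$ with probability tending to one. The next result shows that no method has both properties for larger orders.

**Theorem 3.1.** *Let $k\to\infty$ with $\lambda=O(\log k)$, and let $\gamma<1/2$. Suppose that a sequence of bands covers $b(\cdot;k,F_0)$ on $[1/4,3/4]$ with probability at least $1-\gamma-o(1)$, uniformly over $\mathscr F_1$. Then for some $c>0$, under the uniform density, the largest width of the band on $[1/4,3/4]$ is at least $c$ with probability at least $1-2\gamma-o(1)$.*

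**Proof.** We use the usual mixture argument. Choose $m\asymp\sqrt k$ points $x_i\in[1/4,3/4]$ spaced $4w$ apart. For $0<\varepsilon\le1/2$, put

$$f_i=1+\varepsilon1_{(x_i-w,\,x_i+w]}-\varepsilon1_{(x_i+w,\,x_i+3w]} .$$

By Chebyshev's inequality, $K_{x_i}$ gives mass at least $3/4-o(1)$ to the first interval. Hence $b(x_i;k,F_i)\ge1+\varepsilon/3$ for large $n$.

Since $\int f_if_j=1$ for $i\ne j$, the chi-square divergence of $m^{-1}\sum_iF_i^n$ from the law of a uniform sample is at most $m^{-1}e^{4\varepsilon^2\lambda}$. This tends to zero if $\varepsilon$ is small. Under the uniform density, therefore, the band reaches the height $1+\varepsilon/3$ somewhere with probability at least $1-\gamma-o(1)$. It also contains the constant function 1 with probability at least $1-\gamma-o(1)$. $\square$

## 4. Normal limits and Efron's bootstrap

The BB, Efron's bootstrap and the normal approximation agree to first order at a fixed point. For bands they can behave very differently.

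Take $\alpha=0$. Let $\mathscr C_u^E$ be the band (1.2) formed from the quantiles of Efron's bootstrap distribution of Vitale's estimator. Let $\mathscr C_u^G$ be the band (1.2) formed from the quantiles of the normal distribution with the same mean and variance as that bootstrap distribution. Both bands retain the safeguard $m_x$.

**Theorem 4.1.** *Let $f_0$ be uniform, and suppose that $\lambda/L\to\infty$ and $\lambda=o(L^3/(\log L)^2)$. Let $u_n\le1/2$, possibly random, satisfy $u_n\ge k^{-1/2}L^{-C}$ with probability tending to one, for some fixed $C$. Then the coverage probabilities of $\mathscr C^E_{u_n}$ and $\mathscr C^G_{u_n}$ tend to zero.*

By Theorem 2.2, this applies to $u_n=\hat u$, and also to tail probabilities that are smaller by any power of $\log n$. There is no bias in this example, since $b(\cdot;k,F_0)\equiv1$.

**Proof.** For $\delta=1/4$ we have $S_\delta=[1/4,3/4]$ and $\sum_i\Lambda(H_i^\pm)\sim\Lambda(S_\delta)\asymp\sqrt k$. Apply the one-sided form of Lemma A.4(ii) and the independence argument leading to (2.9), and let $y\to-\infty$. Together with (A.14), this shows that with probability tending to one there are $x\in S_\delta^w$ and $0<\beta\le1/2$ such that, with $g=g_x$,

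$$
\beta\mu g+\nu\log(1-\beta g)\ge\tfrac12\log k-\log L . \tag{4.1}
$$

By (A.6) and (A.9), we may take $\beta\asymp(L/\lambda)^{1/2}$. Also $\nu g^3\ge(\nu g^2)^2/\nu g\gtrsim\lambda$.

The left side of (4.1) is at most $\beta(\mu g-\nu g)$, and $\beta\to0$. Hence $\mu g-\nu g>3\log k$, so the target exceeds $\hat f(x)+m_x$. On the scale of $\nu g$, the upper quantiles of both bands are at most

$$\beta^{-1}\{\log(1/u_n)+\nu(e^{\beta g}-1)\}.$$

For Efron's bootstrap this is Chernoff's bound. The normal quantile is at most $\nu g+\{2\log(1/u_n)\,\nu g^2\}^{1/2}$, which is smaller still.

Now $-\log(1-h)\ge e^h-1+h^3/6$ for $0\le h<1$. If either band covered the target at $x$, the left side of (4.1) would therefore be at most

$$
\log(1/u_n)-\beta^3\nu g^3/6\le\tfrac12\log k+C\log L-c(L^3/\lambda)^{1/2}.
$$

For large $n$, this contradicts (4.1). $\square$

## APPENDIX

We use the following inequality of Nagaev (1965). For a standardized sum of $m$ independent copies of a centered variable $Y_1$, the distribution function at $v$ differs from $\Phi(v)$ by at most

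$$Cm^{-1/2}\,\mathrm E|Y_1|^3(\mathrm EY_1^2)^{-3/2}(1+|v|)^{-3},$$

where $C$ is absolute.

Let $Y$ be infinitely divisible with variance $\sigma^2$ and fourth cumulant $\kappa_4$. Split $Y-\mathrm EY$ into $m$ such copies. The Cauchy–Schwarz inequality gives $m\mathrm E|Y_1|^3\le\sigma(\kappa_4+3\sigma^4/m)^{1/2}$. Letting $m\to\infty$, we get

$$
|P(Y-\mathrm EY\le\sigma v)-\Phi(v)|\le C\kappa_4^{1/2}\sigma^{-2}(1+|v|)^{-3}. \tag{A.1}
$$

Let $\omega$ be the nonrandom one of the measures $A$ and $B$. Thus $\omega=\mu$ in Experiment I and $\omega=\nu$ in Experiment II.

**Lemma A.1.** *Let $0\le g\le1$ and $I(a)=\mathrm E[e^{\ell(ag)}\ell(ag)]$. The following hold in both experiments, for every finite measure $\omega$, with absolute constants.*

*(i) For large $t$ and either sign,*

$$\int_0^{3/4}P(\ell(\pm ag)\ge t)\,\frac{da}a\lesssim\frac{e^{-t}}t .$$

*(ii) If $t\to\infty$ and $a_*=(t/\omega g^2)^{1/2}\to0$, this integral is $(1+o(1))e^{-t}/(2t)$. The same is true over any subinterval containing $[a_*,2a_*]$.*

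*(iii) If $|a|\le1/2$ and $I=I(a)$ is large, then $P(\ell(ag)\ge I)\gtrsim e^{-I}/\sqrt I$. If $a\to0$ and $I\to\infty$, this probability is $(1+o(1))e^{-I}/\sqrt{4\pi I}$.*

**Proof.** Put $h=ag$ and $\theta^2=\omega h^2$, and let $P_a$ have density $e^{\ell(h)}$. Under $P_a$, the variable $\ell=\ell(h)$ is infinitely divisible. Its mean $I=I(a)$ and variance $\sigma^2$ are as follows.

| | $I(a)$ | $\sigma^2$ | $aI'(a)$ |
|---|---|---|---|
| I | $\mu[(1+h)\log(1+h)-h]$ | $\mu[(1+h)\log^2(1+h)]$ | $\mu[h\log(1+h)]$ |
| II | $\nu[\log(1+h)-h/(1+h)]$ | $\nu[h^2/(1+h)^2]$ | $\nu[h^2/(1+h)^2]$ |

For $|a|\le3/4$, each of $2I$, $\sigma^2$ and $aI'(a)$ equals $\theta^2e^{O(|a|)}$, and $\kappa_4\lesssim a^2\theta^2$. Moreover,

$$P(\ell\ge t)=e^{-t}\int_0^\infty e^{-s}P_a(t\le\ell\le t+s)\,ds .$$

Put $v=(t-I)/\sigma$. If $\sigma\ge1$, then $(1+|v+s/\sigma|)^{-3}\le(1+s)^3(1+|v|)^{-3}$. Hence (A.1) gives

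$$
P(\ell\ge t)=\frac{e^{-t}}\sigma\Big\{\varphi(v)+O\Big(\frac{|a|+1/\sigma}{(1+|v|)^3}\Big)\Big\}. \tag{A.2}
$$

We integrate with respect to $da/a=d\theta/\theta$. Where $\sigma<1$, Chebyshev's inequality under $P_a$ bounds the integrand by $Ce^{-t}\theta^2/t^2$. Where $\sigma\ge1$, (A.2) bounds it by $Ce^{-t}\theta^2/t^3$ if $I\le t/2$, and by $Ce^{-t}\theta^{-4}$ if $I\ge2t$. These three ranges contribute $O(e^{-t}/t^2)$. In the remaining range, $\sigma\asymp\sqrt t$ and $da/a\asymp dI/t$, so (A.2) yields (i).

Under the assumptions of (ii), the same bounds show that only $|I-t|\le t^{2/3}$ contributes to first order. There $\sigma^2\sim2t$, $da/a\sim dI/(2t)$ and $|a|\sim\sqrt2a_*$. This proves (ii).

The second claim in (iii) is (A.2) with $v=0$. For the first, (A.1) gives $P_a(I\le\ell\le I+C_1)\ge1/\sigma$ when $C_1$ is a large constant and $\sigma\ge C_1$. $\square$

For a bounded function $\phi$ on $(0,1]$, define

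$$\|\phi\|_*^2=\mu\phi^2/L+\|\phi\|_\infty^2 .$$

Let $\mathscr H$ consist of the functions $\chi(ag_x)Q(J)$ and $g_xg_{x'}Q(J)$. Here $x,x'\in[0,1]$, $|a|\le3/4$, and $Q$ is a polynomial of degree at most 4 with coefficients bounded by $n^{10}$. The function $\chi(h)$ is any linear combination, with coefficients in $[-1,1]$, of

$$1,\quad h,\quad h^2,\quad\log(1+h),\quad h/(1+h),\quad h/(1+h)^2 .$$

**Lemma A.2.** *For every $F_0$, there is an event $\Omega$ of unconditional probability at least $1-n^{-10}$ on which*

$$
|N\phi-\mu\phi|+|\nu\phi-\mu\phi|+|\Gamma\phi-\mu\phi|\lesssim L\|\phi\|_*+1/n\quad\text{for all }\phi\in\mathscr H. \tag{A.3}
$$

*The constant does not depend on $F_0$.*

**Proof.** In either experiment, the logarithm of the moment generating function of $(A-B)\phi$ at $\beta$ is at most $\beta^2\omega\phi^2/\{2(1-|\beta|\|\phi\|_\infty)\}$ when $|\beta|\|\phi\|_\infty<1$. This gives Bernstein's inequality

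$$
P\big(|(A-B)\phi|>(2s\,\omega\phi^2)^{1/2}+s\|\phi\|_\infty\big)\le2e^{-s}. \tag{A.4}
$$

The same inequality, with $\omega=\mu$, holds for $\sum_{i\le n}\phi(X_i)-\mu\phi$. Applied to $\phi^2$ with $s\asymp L$, it also gives $\nu\phi^2\lesssim L\|\phi\|_*^2$.

The map $x\mapsto g_x$ has Lipschitz constant $O(k^2)$ in the uniform norm. Hence $\mathscr H$ has a uniform $n^{-3}$-net of polynomial size. Take $s$ to be a large multiple of $L$ and use a union bound over the net and the function 1. The three measures then have mass at most $2n$, so the bound extends to $\mathscr H$. $\square$

In Experiment II we consider only samples in $S$ for which the conditional probability of $\Omega^c$ is at most $n^{-5}$. By Markov's inequality, the other samples have probability at most $n^{-5}$.

We record some consequences that hold on $\Omega$. With $\eta=C(L/n)^{1/2}$, we have $|n^*-n|\le\eta n$ and $\big||\Gamma|/n'-1\big|\le\eta$. Also, for $h=ag_x$ with $|a|\le3/4$,

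$$
\ell(h)\le CL\|h\|_*-c\mu h^2+1,\qquad|\nu h^2-\mu h^2|\le CL\|h\|_*+1. \tag{A.6}
$$

Since $\mu h^2\ge L(\|h\|_*^2-1)$, either of the conditions $\ell(h)\ge0$ and $\nu h^2\lesssim L$ implies $\|h\|_*\lesssim1$.

The next lemma makes no assumption on the distribution. It uses the fact that the Bernstein kernels form an exponential family.

**Lemma A.3.** *In both experiments, for every $F_0$, every nonrandom $H\subset[0,1]$ and every $t\ge\frac14\log k$,*

$$P(R(H)\ge t)\lesssim e^{-t}\big(\sqrt k\,|H^w|^{1/4}+Lk^{1/4}\big)+n^{-5}.$$

*The constant does not depend on $F_0$ or $H$.*

**Proof.** Use the coordinate $\xi=\log\{x/(1-x)\}$, so that $g_x$ is proportional to $G_\xi=\binom{k-1}Je^{\xi J}$. The function $\kappa(\xi)=\log\|G_\xi\|_*$ is convex, with slopes in $[0,k-1]$. Its second difference is

$$\Delta_\rho(\xi)=\kappa(\xi+\rho)+\kappa(\xi-\rho)-2\kappa(\xi)=\int(\rho-|s-\xi|)_+\,\kappa''(ds).$$

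Put $r_0(\xi)=\min(we^{|\xi|/2},k^{-1/4})$, and let $r(\xi)$ be the largest $\rho\le r_0(\xi)$ with $\Delta_\rho(\xi)\le1$. We need two properties of this radius. The first is

$$
r(\xi')\le2r(\xi)\quad\text{if }|\xi'-\xi|\le r(\xi)/2. \tag{A.7}
$$

This is clear if $r(\xi)=r_0(\xi)$. Otherwise $\Delta_{r(\xi)}(\xi)=1$, and the integral formula gives $\Delta_{2r(\xi)}(\xi')\ge3/2$.

The second is that, for measurable $H\subset[0,1]$,

$$
\int_{\{x\in H,\ |\xi|\le10L+1\}}\frac{d\xi}{r(\xi)}\lesssim\sqrt k\,|H|^{1/4}+Lk^{1/4}. \tag{A.8}
$$

To prove it, note that $0\le\kappa(\xi)\le L+ke^\xi$. By convexity, the right derivative at $\xi$ is at most $L+ke^{\xi+1}$. Using also the reflection $J\mapsto k-1-J$, we get for every integer $i$

$$c_i:=\kappa''([i-1,i+2])\lesssim ke^{-|i|}+L .$$

For $\rho\le1$ we have $\int_i^{i+1}\Delta_\rho\,d\xi\le c_i\rho^2$. So the set of $\xi\in[i,i+1]$ with $r(\xi)<r_0(\xi)$ and $r(\xi)\le\rho$ has measure at most $c_i\rho^2$.

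Let $l_i$ be the measure of the set of $\xi\in[i,i+1]$ with $x\in H$. The contribution of this set to (A.8) is at most

$$
C\sqrt k\,l_ie^{-|i|/2}+k^{1/4}+1+\int_1^\infty\min(l_i,c_i/s^2)\,ds\lesssim(kl_ie^{-|i|})^{1/2}+k^{1/4}.
$$

Since $l_ie^{-|i|}\lesssim\min(|H|,e^{-|i|})\le(|H|e^{-|i|})^{1/2}$, summation over $i$ gives (A.8).

Now suppose that $\Omega$ occurs and $R(H)\ge t$. Moving a point with $|\xi|>10L$ to $\xi=\pm10L$ changes $x$ by at most $n^{-10}$ and $g_x$ by at most $n^{-8}$. Hence there is a function $h=ag_x$ with $|a|\le1/2$, $|\xi|\le10L$, $x\in H^{w/2}$ and $\ell(h)\ge t-1$. By (A.6), $\|h\|_*\lesssim1$.

Write $r=r(\xi)$ and $Y=rJ-\{\kappa(\xi+r)-\kappa(\xi-r)\}/2$. Then $\|he^{\pm Y}\|_*=e^{\Delta_r(\xi)/2}\|h\|_*$, and therefore

$$\|he^{|Y|}\|_*\le2\sqrt e\,\|h\|_* .$$

For $|p|,|q|\le L^{-1/2}$, put $h'=he^{p+qY}$. It follows that $\|h'\|_\infty\le3/4$ and $\|Y^jh'\|_*\lesssim1$ for $j\le2$. The second derivatives of $\ell(h')$ with respect to $(p,q)$ are

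$$A\big[Y^jh'/(1+h')^2\big]-B\big[Y^jh'\big],\qquad j=0,1,2 .$$

By (A.3), replacing $A$ and $B$ by $\mu$ changes these by $O(L)$. What remains is $O(\mu[|Y|^jh'^2])=O(L)$. Thus $\ell(h')\ge t-C$ at one or both of the points $\pm(p,q)$, and hence on a set of area at least $2/L$.

We have $h'=a'g_{x'}$, where $\xi'=\xi+qr$ and $x'\in H^w$. Also $d\xi'\,da'/|a'|=r\,dp\,dq$. In view of (A.7),

$$
\int_{\{x'\in H^w,\ |\xi'|\le10L+1\}}\int_{|a'|\le3/4}1\{\ell(a'g_{x'})\ge t-C\}\,\frac{da'}{|a'|}\,\frac{d\xi'}{r(\xi')}\ge\frac1L .
$$

The result follows from Markov's inequality, Lemma A.1(i) and (A.8). $\square$

**Lemma A.4.** *Fix $\delta>0$.*

*(i) For measurable $H\subset S_\delta^{3w}$ and large $n$,*

$$c_\delta\sqrt k\,|H|\le\Lambda(H)\le C(\sqrt k\,|H|^{1/4}+Lk^{1/4}),$$

*where $c_\delta>0$ and $C$ does not depend on $\delta$.*

*(ii) Let $H_i,H_i^\pm$ be the blocks in the proof of Theorem 2.1, let $t$ be as in (2.6), and fix $0<\zeta\le1$. Then $\Lambda(H_i^+)=O(L^2)$, and in both experiments, uniformly in $i$,*

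$$
\frac{\Lambda(H_i^-)-e^{-\zeta}\Lambda(H_i^+)}\zeta-o(L^2)\le e^tP(R(H_i)\ge t)\le\frac{e^\zeta\Lambda(H_i^+)-\Lambda(H_i^-)}\zeta+o(L^2).
$$

*If $a$ is restricted to one sign in (2.3), the same holds with $\Lambda/2$ in place of $\Lambda$.*

**Proof.** Constants in this proof may depend on $\delta$ unless we say otherwise. Use the coordinate $\tau=\xi/w$. Let $e_\tau$ be $g_x$ normalized in $L^2(\mu)$, and let $\varsigma(\tau)=w\operatorname{sd}_x(J)$. Dots denote derivatives in $\tau$. In $L^2(\mu)$ we have

$$\|\dot e_\tau\|_2=\varsigma,\qquad\langle e_\tau,\dot e_\tau\rangle=0,\qquad\langle e_\tau,\ddot e_\tau\rangle=-\varsigma^2,$$

and $\Lambda(H)=\pi^{-1}\int_H\varsigma\,d\tau$.

For $x\in S_\delta^{3w}$, put $V=w(J-(k-1)x)$. Stirling's formula gives $g_x\le Ce^{-cV^2}$ everywhere and $g_x\ge c$ on $\{x\}^{4w}$. The second condition in (2.4) then gives $\mu(|V|^jg_x)\lesssim\lambda$ for each $j$. The first condition provides a subset of $\{x\}^{4w}$, of measure $w$, on which $f_0\ge\delta$. Its left and right thirds each have $\mu$-measure at least $\delta\lambda/3$, and the values of $V$ on these two thirds differ by at least $1/4$.

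It follows that, for $j\le3$,

$$
\mu g_x\asymp\mu g_x^2\asymp\lambda,\qquad\varsigma\asymp1,\qquad\|e_\tau^{(j)}\|_2\lesssim1,\qquad\|e^{(j)}_\tau\|_\infty\lesssim\lambda^{-1/2}, \tag{A.9}
$$

because $e_\tau^{(j)}/e_\tau$ is a polynomial in $V$ with bounded coefficients. Further, $\log(e_{\tau'}/e_\tau)$ is linear in $V$ with slope $\tau'-\tau$. Its modulus is therefore at least $|\tau'-\tau|/8$ on one of the two thirds, and so

$$
0\le\langle e_\tau,e_{\tau'}\rangle\le1-c\min(1,|\tau-\tau'|^2). \tag{A.10}
$$

The lower bound in (i) and the estimate $\Lambda(H_i^+)=O(L^2)$ follow from (A.9). With $Y$ as in the preceding proof,

$$r(\xi)^2\operatorname{sd}_x(J)^2\le\mu(Y^2g_x^2)/\mu g_x^2\le4e(1+L/\mu g_x^2)\le16$$

for large $n$. Hence (A.8) gives the upper bound in (i), with a constant free of $\delta$.

To prove (ii), we show that $\ell$ has at most one high peak over a block, and that the curvature of this peak is asymptotically nonrandom. Let $\tau$ range over $H_i^{2w}$. Put $z=\sqrt{2t}$ and $Z(\tau)=(A-B)e_\tau$. By (A.3) and (A.9), $|Z^{(j)}|\lesssim z$ on $\Omega$ for $j\le3$. For $h=\theta e_\tau$ with $|\theta|\lesssim z$,

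$$
\ell(h)=\theta Z(\tau)-\theta^2/2+(A-\mu)[\log(1+h)-h]+\mu[\log(1+h)-h+h^2/2]. \tag{A.11}
$$

Let $p=\log|\theta|$. The function $h$ and its first two derivatives in $(p,\tau)$ have $\|\cdot\|_*=O(1)$ and $\|\cdot\|_\infty=O((L/\lambda)^{1/2})=o(1)$. On $\Omega$, therefore, the last two terms of (A.11) are $o(z^2)$, and so are their first two derivatives in $(p,\tau)$.

Next consider the functions $\phi=e_\tau+\beta e^{(j)}_{\tau'}$ with $j\le2$ and $|\beta|\le1$. By (A.3), $\omega\phi^2=\|\phi\|_2^2+o(1)$. Apply (A.4) with $s=t+\sqrt L$ on a grid of mesh $1/L$ in $(\tau,\tau',\beta)$, which has $O(L^7)$ points. Interpolate by means of the bounds on $Z^{(j)}$. We obtain an event $\Omega_i\subset\Omega$, with $P(\Omega_i^c)\lesssim L^7e^{-t-\sqrt L}+n^{-5}$, on which

$$|(A-B)\phi|\le z\|\phi\|_2+o(z)\quad\text{for all these }\phi .$$

We work on $\Omega_i$. Let $\mathscr E$ be the set of $(\theta,\tau)$ with $\|\theta e_\tau\|_\infty\le1/2$ and $\ell(\theta e_\tau)\ge t-1$. By (A.6), $|\theta|\lesssim z$ on $\mathscr E$. Since $|Z|\le z+o(z)$, (A.11) shows that at each point of $\mathscr E$, both $\theta$ and $Z(\tau)$ equal $\pm z+o(z)$, with the same sign.

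Suppose that $\mathscr E$ has a point with $\tau=\tau_0$ over $H_i$, say with positive sign. For $|\beta|\le1$,

$$
Z(\tau_0)+\beta Z^{(j)}(\tau)\le z\{1+\beta\langle e_{\tau_0},e_\tau^{(j)}\rangle+C\beta^2\}+o(z).
$$

Taking $\beta$ of both signs and letting it tend to zero slowly, we get

$$
Z^{(j)}(\tau)=z\langle e_{\tau_0},e_\tau^{(j)}\rangle+o(z),\qquad j=0,1,2, \tag{A.12}
$$

uniformly in $\tau$. By (A.10), every point of $\mathscr E$ then has $\theta>0$ and lies in a box

$$|p-\log z|\le\varepsilon_n,\qquad|\tau-\tau_0|\le\varepsilon_n,$$

where $\varepsilon_n\to0$. On the doubled box, (A.11) and (A.12) show that the Hessian of $\ell$ in $(p,\tau)$ is

$$-2t\{\operatorname{diag}(1,\varsigma(\tau_0)^2)+o(1)\}.$$

Let $R^*$ be the maximum of $\ell$ on the doubled box, which is attained in its interior. For $t-1\le t'\le R^*$, Taylor's formula places the set $\{\ell\ge t'\}$ between two ellipses. Its area with respect to $\varsigma\,dp\,d\tau$ is therefore $(1+o(1))\pi(R^*-t')/t$.

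For $|t'-t|\le1$, define

$$
\mathcal A^\pm(t')=\frac t\pi\int_{H_i^\pm}\int_{1/n\le|a|\le1/2}1\{\ell(ag_x)\ge t'\}\,\frac{da}{|a|}\,\varsigma\,d\tau .
$$

The box always lies over $H_i^+$. If $\mathscr E$ has a point over $H_i^-$, then the box lies over $H_i$ and $R^*=R(H_i)$. Thus on $\Omega_i$,

$$(1-o(1))\mathcal A^-(t')\le(R(H_i)-t')_+\le(1+o(1))\mathcal A^+(t').$$

By Lemma A.1(ii), $\mathrm E\mathcal A^\pm(t')=(1+o(1))\Lambda(H_i^\pm)e^{-t'}$. Since $\mathcal A^\pm\lesssim L^4$, the event $\Omega_i^c$ contributes $o(e^{-t})$ to these expectations. Up to errors $o(L^2e^{-t})$, we conclude that

$$
\Lambda(H_i^-)e^{-t'}\le\mathrm E[(R(H_i)-t')_+;\Omega_i]\le\Lambda(H_i^+)e^{-t'}. \tag{A.13}
$$

Assertion (ii) follows from (A.13) and the inequalities

$$(s-t)_+-(s-t-\zeta)_+\le\zeta1\{s\ge t\}\le(s-t+\zeta)_+-(s-t)_+ .$$

Restricting $a$ to one sign halves the expected areas and changes nothing else. $\square$

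The last lemma relates the band to the likelihood ratio.

**Lemma A.5.** *Fix $y$ and $\delta,\varepsilon>0$, and let $t$ and $u=u_n(y)$ be as in (2.6). In both experiments, the following hold with probability tending to one, for a constant $C$ not depending on $\delta$ or $\varepsilon$.*

*(i) For all $x\in[0,1]$, if $\psi(x)\notin\mathscr C_u(x)$, then $R(x)\ge t-C-CL\sqrt{F_0(W_x)}$.*

*(ii) For all $x\in S_\delta^w$, if $\psi(x)\notin\mathscr C_u(x)$, then $R(x)\ge t-2\varepsilon$. Conversely, if $R(x)\ge t+2\varepsilon$, then $\psi(x)\notin\mathscr C_u(x)$.*

**Proof.** Write $g=g_x$, $h=ag$ and $s=n'\psi(x)/M_x$, and put $\ell^\circ(h)=\nu\log(1+h)-as$. We first show that with probability tending to one, uniformly over $x$ and over $|a|\le1/2$ with $\|h\|_*\lesssim1$,

$$
|\ell^\circ(h)-\ell(h)|+\eta\,\nu|h|\lesssim|a|+L\sqrt{F_0(W_x)}+o(1). \tag{A.14}
$$

By (2.2) and the Cauchy–Schwarz inequality, $\eta\mu|h|\lesssim L\sqrt{F_0(W_x)}+o(1)$. By (A.3), the same bound holds for $\eta\nu|h|$ and $\eta\Gamma|h|$. In Experiment II we have $s=n'\Gamma g/|\Gamma|$, so (A.14) follows.

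In Experiment I, $|\ell^\circ(h)-\ell(h)|\lesssim|a|(1+\Sigma_x)$, where $\Sigma_x=\sum_{|i-n|\le\eta n}g_x(X_i)$. For $\beta>0$,

$$\log\mathrm Ee^{\beta\Sigma_x}\le3\eta(\beta\mu g+e^\beta\mu g^2).$$

Use Chernoff's bound on a grid of mesh $n^{-6}$ in $x$. Where $\mu g^2\le n^{1/8}$, the choice $\beta=L/4$ gives $\Sigma_x\lesssim\eta\mu g+1$. Elsewhere, $\beta=1$ gives $\Sigma_x\lesssim\eta\mu g+L$, and there $|a|L\lesssim L^{3/2}n^{-1/16}\to0$. This proves (A.14). For $x\in S_\delta^w$, its right side is $o(1)$ by (2.4) and (A.9).

Put $s_a=\nu[g/(1+ag)]$ and $I(a)=\nu\log(1+ag)-as_a$. This is the function $I$ of Lemma A.1 for Experiment II, and the event in part (iii) of that lemma is $\{a\Gamma g\le as_a\}$. Note that $|a|s_a\le2\nu|h|$. Also, $I(a)\lesssim L$ implies $\|h\|_*\lesssim1$ by (A.6). For every sample, the BB probability that $\big||\Gamma|/n'-1\big|>\eta$ is $o(u)$.

Suppose that $\psi(x)\notin\mathscr C_u(x)$. Consider $a>0$ if $\psi(x)$ is below the band and $a<0$ if it is above. Let $C_1$ be a large constant. There are two cases.

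In the first case, some $a$ of this sign with $|a|\le1/2$ has $I(a)=t-C_1$. Lemma A.1(iii) then gives

$$\Pi\big(an'Dg\le as_a+2\eta|a|s_a\big)>u .$$

As $\psi(x)$ lies beyond the corresponding quantile, $as\le as_a+2\eta|a|s_a$. Hence $\ell^\circ(h)\ge t-C_1-4\eta\nu|h|$.

In the second case, $I(a)<t$ at the endpoint $a=\pm1/2$. Comparison of derivatives gives

$$h-\log(1+h)\le\tfrac32\{\log(1+h)-h/(1+h)\},\qquad|h|\le\tfrac12 .$$

Since $|\psi(x)-\hat f(x)|>m_x$, we have for large $n$

$$\ell^\circ(h)=a(\nu g-s)-\nu[h-\log(1+h)]\ge\tfrac32\log k-\tfrac32t\ge t .$$

In both cases, (i) follows from (A.14).

Now let $x\in S_\delta^w$, so that $\nu g^2\asymp\lambda$. Only the first case can occur, and it occurs with $a\to0$. The second part of Lemma A.1(iii) allows $C_1$ to be replaced by $\varepsilon$. This gives the first claim in (ii).

For the converse, suppose that $\ell(ag)\ge t+2\varepsilon$. By (A.6), $\|ag\|_*\lesssim1$, and so $a\to0$. By (A.14), $\ell^\circ(ag)\ge t+3\varepsilon/2$. Choose $a_0$ of the same sign as $a$ with $I(a_0)=t+\varepsilon$. The concave function $a'\mapsto\nu\log(1+a'g)-a's_{a_0}$ has maximum $I(a_0)$, so

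$$a(s_{a_0}-s)\ge\varepsilon/2>2\eta|a|s_{a_0}.$$

It follows that, for a fresh draw from the BB,

$$\Pi(an'Dg\le as)\le\Pi(a_0\Gamma g\le a_0s_{a_0})+o(u)=(e^{-\varepsilon}+o(1))u<u .$$

Thus $\psi(x)$ lies beyond the corresponding quantile. Finally, $a(\nu g-s)\ge\ell^\circ(ag)\ge t$ and $a\to0$. So $\psi(x)$ is also farther than $m_x$ from $\hat f(x)$, on the same side. $\square$

## REFERENCES

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer, New York.

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. arXiv:2609.07067.

Berman, S. M. (1992). *Sojourns and Extremes of Stochastic Processes*. Wadsworth and Brooks/Cole, Pacific Grove, CA.

Besag, J., Green, P., Higdon, D. and Mengersen, K. (1995). Bayesian computation and stochastic systems (with discussion). *Statist. Sci.* **10** 3–66.

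Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

Cattaneo, M. D. and Yu, R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* **14** 451–467.

Ghosal, S. (2001). Convergence rates for density estimation with Bernstein polynomials. *Ann. Statist.* **29** 1264–1280.

Hall, P. and Owen, A. B. (1993). Empirical likelihood confidence bands in density estimation. *J. Comput. Graph. Statist.* **2** 273–289.

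Hotelling, H. (1939). Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* **61** 440–460.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

Nagaev, S. V. (1965). Some limit theorems for large deviations. *Theory Probab. Appl.* **10** 214–235.

Petrone, S. (1999). Random Bernstein polynomials. *Scand. J. Statist.* **26** 373–393.

Ray, K. and van der Vaart, A. W. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Stat.* **15** 2224–2246.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6** 191–213.

Stadtmüller, U. (1983). Asymptotic distributions of smoothed histograms. *Metrika* **30** 145–158.

Vitale, R. A. (1975). A Bernstein polynomial approach to density estimation. In *Statistical Inference and Related Topics* (M. L. Puri, ed.) **2** 87–100. Academic Press, New York.

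Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
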